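# Shattering a Sample With Uniformly Sampled Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ points in general position in $\mathbb R^d$ and a hidden layer of independent linear threshold neurons, each drawn uniformly from the labelings that one neuron can produce on the points. We ask how wide the layer must be before the output neuron can produce all $2^n$ labelings. We show that width $\max\{n-1,\ (1+\epsilon)\frac nd\ln n\}$ suffices with high probability for every such sample, and that neither term can be improved. In particular, once $d\ge(1+\epsilon)\ln n$, the random layer needs no more neurons than the best possible layer. No separation between the points is assumed. The same results hold for the recursive sampler of Wu and Santhanam.

## I. Introduction

Fix a sample $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and a hidden layer of $k$ linear threshold neurons. We say that the layer *shatters* the sample if every labeling can be obtained by changing only the weights of the output neuron. This requires $k\ge n-1$. If the hidden weights are drawn without looking at the sample, no width depending only on $n$ and $d$ is enough, because two nearby points are rarely separated.

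Wu and Santhanam [1] proposed to draw a neuron uniformly from its labelings of the sample, and gave a recursive algorithm, RS, that does so approximately. They sample a network by running RS independently at each neuron, layer by layer. They remark that rank may be lost in passing through a layer, and suggest that such sampling could lead to better initializations. This raises the question of how many sampled neurons it takes to shatter the sample.

We show that $\max\{n-1,(1+\epsilon)\frac nd\ln n\}$ neurons suffice for every sample in general position, under both exact uniform sampling and RS (Theorem 1). Points on the moment curve show that the constant is sharp (Theorem 2). At this width, the layer-by-layer sampler of [1] gives every labeling at least $1-o(1)$ times its uniform probability (Corollary 1).

It is classical that $n-1$ hand-picked neurons suffice [2], and that about $n/d$ suffice if they may depend on the labels [3]. Guarantees for random layers with Gaussian weights depend on the geometry of the sample, see for example [4]. The closest result that we know is due to Becchetti, Russo and Skorupinski [5], who obtain full rank at width of order $n/\theta$ for a sample with angular separation $\theta$. Neurons sampled from pairs of data points are studied in [6] from the viewpoint of approximation.

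Our result is also an invertibility theorem for random sign matrices. For $d=n-1$ it is the theorem of Komlós [7], where much better error bounds are now known [8]. Ferber, Kwan and Sauermann [9] found the threshold $d\sim\ln n$ for random $0/1$ rows with exactly $d$ ones. As in [9] and [10], we treat sparse and dense kernel vectors separately. Our rows, however, are chambers of an arbitrary arrangement in general position, and their entries are neither independent nor exchangeable. The estimates come instead from the geometry of arrangements.

## II. Setup and Notations

Throughout, $1\le d<n$, $\alpha=d/n$, and $X=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^d$ is in *general position*: any $d+1$ of its points are affinely independent. Labels are $\pm1$, and $S_X\subseteq\{\pm1\}^n$ is the set of labelings of $X$ by a single neuron.

The hyperplanes $P_i=\{(\mathbf w,b):\mathbf x_i^T\mathbf w+b=0\}$ form a centered arrangement in general position in $\mathbb R^{d+1}$. We identify $S_X$ with its set of chambers. An index $i$ is a *wall* of $\sigma\in S_X$ if flipping $\sigma_i$ gives another member of $S_X$.

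We consider two rules for drawing $\sigma\in S_X$.

- **Uniform rule.** All members of $S_X$ are equally likely.
- **RS rule.** Choose a uniformly random $d$-set $S\subset[n]$ of *anchors*, and orient the hyperplane through the corresponding points at random. Label the other points by their side, and label the anchors by independent fair coins.

The second rule is the law of Algorithm RS of [1] on a sample in general position. That algorithm intersects $d$ random hyperplanes $P_i$, picks one of the two rays in their intersection, and then steps off each hyperplane to a random side. All statements below apply to both rules unless one is specified.

Let $\sigma^1,\dots,\sigma^k$ be independent draws, and let $\sigma^0=(1,\dots,1)$ account for the bias of the output neuron. Let $M$ be the $(k+1)\times n$ matrix with these rows. Halfspaces shatter a set exactly when it is affinely independent, so the layer shatters $X$ exactly when $\operatorname{rank}M=n$. In that case a linear output can also interpolate any real targets.

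**Problem.** For which $k$ does $M$ have rank $n$ with high probability, for every $X$ in general position?

*Background.* Write $\Phi(m,e)=\sum_{j=0}^e\binom mj$, which is $0$ for $e<0$. We use five known facts.

- **Chamber count** [11, Theorem 3.1]. In $\mathbb R^{e+1}$, $m\ge1$ centered hyperplanes in general position form $2\Phi(m-1,e)$ chambers.
- **Planar zone theorem** (see [12]). For $u$ centered planes in $\mathbb R^3$, the chambers with a wall on a given plane have $O(u)$ walls in total. Hence the squared numbers of walls of all chambers sum to $O(u^2)$.
- **Cutting lemma** [13], [14]. Given hyperplanes in $\mathbb R^5$ with nonnegative weights of total at most $W$, and $r\ge1$, the space can be covered by $O(r^5)$ relatively open convex pieces, each crossed by weight at most $W/r$. A hyperplane *crosses* a piece if it meets the piece without containing it.
- **Upper bound theorem** [15]. A polyhedron defined by at most $\ell$ inequalities in at most five dimensions has $O(\ell^2)$ vertices.
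- **Erdős's inequality** [16]. A linear form in independent fair signs with at least $L$ nonzero coefficients takes any given value with probability at most $L^{-1/2}$.

The letters $c,C$ denote positive absolute constants whose values may change.

## III. Properties of Random Chambers

The estimates in this section do not depend on the particular sample. The first two play the role of Odlyzko's lemma [17] for the cube.

**Proposition 1.** *Let $I\subseteq[n]$, and suppose that no two members of $A\subseteq S_X$ agree outside $I$. Then $\Pr[\sigma\in A]\le e^{-\alpha|I|/2}$. Under the uniform rule, $\Pr[\sigma\in A]\le(1+\alpha)^{-|I|}$.*

*Proof.* Let $N_m$ be the number of labelings of $m$ of the points, with $N_0=1$. We claim that
$$N_m\ge(1+\alpha)N_{m-1}\qquad(1\le m\le n).\tag{1}$$
For $m\le d+1$ the ratio is $2$. Otherwise $N_m-N_{m-1}=2\Phi(m-2,d-1)$, while
$$\tfrac12N_{m-1}=\Phi(m-2,d-1)+\tfrac{m-1-d}{d}\tbinom{m-2}{d-1}\le\tfrac{m-1}{d}\,\Phi(m-2,d-1).$$
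This proves (1). Since $|A|\le N_{n-|I|}$ and $1+\alpha\ge e^{\alpha/2}$, both bounds follow for the uniform rule.

Under the RS rule, fix everything except the coins in $S\cap I$. At most one outcome of these coins lies in $A$. By Maclaurin's inequality,
$$\Pr[\sigma\in A]\le\mathbb E\,2^{-|S\cap I|}\le\left(1-\tfrac{|I|}{2n}\right)^d\le e^{-\alpha|I|/2}.\qquad\blacksquare$$

**Proposition 2.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $r\ge1$. Then*
$$\Pr[\sigma\not\perp V]\ge q_r:=\left(\frac1{\alpha r}+5\right)^{-1}.$$

*Proof.* The space $V^\perp$ projects injectively onto some $n-r$ coordinates. Proposition 1 therefore gives the lower bound $(1+1/(\alpha r))^{-1}$ under the uniform rule, and $(1+2/(\alpha r))^{-1}$ under the RS rule. It remains to treat the RS rule with $\alpha r<1/4$.

Let $I$ be the union of the supports of the vectors in $V$, and let $u=|I|$. If $I$ contains an anchor then, given all other choices, at most one value of its coin makes $\sigma\perp V$. Thus
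$$\Pr[\sigma\not\perp V]\ge\tfrac12(1-e^{-\alpha u}).\tag{2}$$
For $u\ge2r$ this is at least $\alpha r/(1+2\alpha r)\ge q_r$.

Suppose that $u<2r$. With probability at least $\alpha u(1-\alpha u)$, exactly one anchor lies in $I$. Condition on this event and on the other $d-1$ anchors. Their hyperplanes meet in a plane, which the $P_i$ with $i\in I$ cut into $2u$ sectors. The restriction $\sigma|_I$ is the sign vector of a uniformly random sector.

These sign vectors span $\mathbb R^I$, since for each $i\in I$ two of them differ only at $i$. They form $u$ opposite pairs, so one vector from each pair gives a basis. At most $u-r$ basis vectors are orthogonal to $V$. Hence
$$\Pr[\sigma\not\perp V]\ge\alpha u(1-\alpha u)\frac ru\ge\alpha r(1-2\alpha r)\ge q_r.\qquad\blacksquare$$

The next proposition is a zone theorem with constants independent of the dimension. Its induction is adapted from Edelsbrunner, Seidel and Sharir [12].

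**Proposition 3.** *Let $|I|=u$, and let $D$ be the number of walls of $\sigma$ in $I$. Under the uniform rule,*
$$\mathbb ED\ge\alpha u,\qquad\mathbb E\tbinom D2\le C(\alpha u+\alpha^2u^2).$$

*Proof.* By (1), a given index is a wall with probability $2(N_n-N_{n-1})/N_n\ge\alpha$. This gives the first bound.

For the second we may assume $u\ge2$. Consider $m$ centered hyperplanes in general position in $\mathbb R^{e+1}$, of which $u$ are marked. For each marked pair, count the chambers having both as walls. Let $f(m,u,e)$ be the maximum, over all such arrangements, of the average of these counts. We show by induction on $m$ that
$$f(m,u,e)\le\frac4{u-1}\binom{m-u}{e-1}+C\,\Phi(m-2,e-2).\tag{3}$$

If $e=1$, at most $2u$ chambers have two marked walls, and (3) holds. If $e\ge2$ and $m=u=2$, there are four chambers. If $e=2$ and $m=u$, then (3) follows from the planar zone theorem.

In the other cases, fix a marked pair and a third hyperplane $H$. Delete $H$ and insert it again. The count for the pair increases only when $H$ splits a chamber into two parts that both have both walls. By convexity, the section of this chamber by $H$ then has both walls in the arrangement induced on $H$. So the count is at most the count with $H$ deleted plus the count within $H$.

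If $m>u$, we take $H$ unmarked and obtain
$$f(m,u,e)\le f(m-1,u,e)+f(m-1,u,e-1).$$
If $m=u\ge3$ and $e\ge3$, we average over $H$ and the pairs avoiding it, and obtain
$$f(u,u,e)\le f(u-1,u-1,e)+f(u-1,u-1,e-1).$$
In the latter case the first term of (3) vanishes throughout. Pascal's identity proves (3) in both cases.

Now put $m=n$ and $e=d$, multiply by $\binom u2$, and divide by $2\Phi(n-1,d)$. The result follows because, for $e\le d$,
$$\frac{\Phi(n-1,e-1)}{\Phi(n-1,e)}\le\min\left\{1,\frac d{n-d}\right\}\le2\alpha.\qquad\blacksquare$$

**Proposition 4.** *There is an absolute constant $c_0>0$ such that every nonzero $v\in\mathbb R^n$ satisfies*
$$p(v):=\Pr[\langle v,\sigma\rangle\ne0]\ge c_0\min\{1,\ \alpha|\operatorname{supp}v|\}.$$

*Proof.* For the RS rule use (2), which holds for every subspace. For the uniform rule let $I=\operatorname{supp}v$. Two chambers that differ in a single coordinate of $I$ cannot both be orthogonal to $v$. Therefore
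$$\mathbb E\big[D\,\mathbf 1\{\langle v,\sigma\rangle\ne0\}\big]\ge\tfrac12\mathbb ED.$$
By the Cauchy–Schwarz inequality,
$$p(v)\ge\frac{(\mathbb ED)^2}{4\big(\mathbb ED+2\,\mathbb E\binom D2\big)}.$$
The right side increases with $\mathbb ED$, so Proposition 3 completes the proof. $\blacksquare$

Call a coordinate of $\sigma$ *free* if it is a wall (under the uniform rule) or an anchor (under the RS rule).

**Proposition 5.** *For an integer $1\le L\le|I|/2$, the probability that fewer than $L$ coordinates in $I$ are free is at most $2e^{-\alpha|I|/(8L)}$.*

*Proof.* A set $J$ has no free coordinate with probability at most $e^{-\alpha|J|/2}$. This is immediate for anchors. For walls it follows from Proposition 1: two chambers that agree outside $J$ are joined by a generic segment crossing only hyperplanes in $J$, so each has a wall in $J$.

Choose $2L$ disjoint subsets of $I$, each of size at least $|I|/(4L)$. If fewer than $L$ coordinates in $I$ are free, at least half of these subsets have none. Apply Markov's inequality. $\blacksquare$

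## IV. Sampling a Hidden Layer

**Theorem 1.** *For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. For all $1\le d<n$, every $X$ in general position, and either sampling rule, if*
$$k\ge\max\left\{n-1,\ (1+\epsilon)\frac nd\ln n\right\},\tag{4}$$
*then the layer fails to shatter $X$ with probability at most $C_\epsilon/\sqrt{d+\ln n}$.*

A *column relation* is a nonzero $v$ with $Mv=0$. A *row relation* is a nonzero $z=(z_0,\dots,z_k)$ with $z^TM=0$. The *length* of a relation is its number of nonzero entries, not counting $z_0$, and is always positive. If $k\ge n-1$ and $\operatorname{rank}M<n$, relations of both kinds exist.

Sections IV-A and IV-B exclude short relations of each kind. Section IV-C shows that long relations of both kinds are unlikely to coexist, and completes the proof. Section IV-D gives the matching lower bound, and Section IV-E returns to the sampler of [1].

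In Lemmas 1–3 we assume (4), that $k\le\kappa n$ with $\kappa=24/\epsilon$, and that $d$ is sufficiently large in terms of $\epsilon$. Implied constants may depend on $\epsilon$.

### A. Short column relations

We restrict to a small random set of columns and follow the dimension of the kernel as rows arrive. The argument is in the spirit of the contraction bound for counting small cuts [18].

**Lemma 1.** *For sufficiently small $\delta=\delta(\epsilon)>0$, a column relation of length at most $\delta n$ exists with probability $e^{-\Omega(d)}$.*

*Proof.* Put $\eta=\epsilon/12$ and $\theta=\eta e^{-55/\eta}$. Choose $\delta$ with $(2\delta/c_0)\ln(1/\theta)\le\eta$, and assume $d\ge\max\{1/\delta,10/\eta^2\}$.

Every nonzero $v$ has $p(v)\ge q_1\ge\alpha/6$. For each $p=2^j\alpha/6\le1$ with $j\ge0$, let $G_p$ be the event that some column relation of length at most $\delta n$ has $p\le p(v)<2p$. Proposition 4 shows that such a $v$ has length below $2pn/(c_0d)$, unless $2p>c_0$. In either case its length is at most $2\delta pn/c_0$.

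Let $R\subseteq[n]$ contain each index independently with probability $\theta$, independently of $M$. Let $G'_p$ be the event that some column relation supported in $R$ has $p(v)\ge p$. Then
$$\Pr[G_p]\le\theta^{-2\delta pn/c_0}\Pr[G'_p]\le e^{\eta pn}\Pr[G'_p].\tag{5}$$

Fix $R$, and let $V_t$ be the space of vectors supported in $R$ and orthogonal to $\sigma^1,\dots,\sigma^t$. Define
$$\lambda=(1-\eta)p,\qquad\gamma_j=\frac{\lambda}{\max\{p,q_j\}},\qquad g(r)=\prod_{j=1}^r(1-\gamma_j)^{-1}.$$
Set $Y_t=g(\dim V_t)$ if $V_t$ contains a vector with $p(v)\ge p$, and $Y_t=0$ otherwise. Once $Y_t$ is zero it stays zero.

Suppose that $Y_t\ne0$ and $\dim V_t=r$. By Proposition 2, the next row lowers the dimension with probability at least $\max\{p,q_r\}$, and this multiplies $g$ by $1-\gamma_r$. Hence $\mathbb EY_{t+1}\le(1-\lambda)\mathbb EY_t$. Since $Y_k\ge1$ on $G'_p$,
$$\Pr[G'_p\mid R]\le e^{-\lambda k}g(|R|).\tag{6}$$

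We have $\gamma_j\le1-\eta$, so $-\ln(1-\gamma_j)\le\gamma_j+\gamma_j^2/\eta$. We also have $\gamma_j\le\min\{1,p/(\alpha j)\}+5p$. Summing over $j\le|R|$ gives
$$\sum\gamma_j\le\frac p\alpha(1+\ln n)+5p|R|,\qquad\sum\gamma_j^2\le\frac{4p}\alpha+50p|R|.$$
It follows that
$$\ln g(|R|)\le\frac p\alpha\left(\ln n+\frac5\eta\right)+\frac{55p|R|}\eta.$$
By convexity, $e^{55p/\eta}-1\le pe^{55/\eta}$, so $\mathbb Ee^{55p|R|/\eta}\le e^{\eta pn}$. Now (5) and (6) give
$$\Pr[G_p]\le\exp\left(-p\left[(1-\eta)k-\frac{\ln n}\alpha-\frac5{\eta\alpha}-2\eta n\right]\right).$$
By (4) and the choice of $d$, the three subtracted terms are at most $(1-6\eta)k$, $\eta k$ and $3\eta k$. Thus $\Pr[G_p]\le e^{-\eta pk}$. Sum over $p=2^j\alpha/6$ and use $\alpha k\ge d/2$. $\blacksquare$

### B. Short row relations

Call an affine subspace of $\mathbb R^s$, possibly empty, *oblique* if no two of its points differ in exactly one coordinate. Let $E_s$ be the event that the columns of the matrix with rows $\sigma^1,\dots,\sigma^s$ have an oblique affine hull.

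A row relation involving exactly these $s$ random rows places all the columns in an oblique hyperplane, and so implies $E_s$. On $E_s$, the hull of any set of columns is oblique and has dimension below $s$. If columns are added one at a time, starting from the empty set, the hull therefore grows at most $s$ times.

**Lemma 2.** *For sufficiently small $\delta=\delta(\epsilon)>0$, a row relation of length at most $\delta n$ exists with probability $O(1/d)$.*

*Proof.* The probability is at most $\sum_{1\le s\le\delta n}\binom ks\Pr[E_s]$. We have $\binom ks\le e^{s\beta}$, where $\beta=\ln(e\kappa n/s)\ge1$.

For $s\le n/d^2$, Proposition 6 in the Appendix gives $\Pr[E_s]\le(C(s/n)^{3/2})^s$. These terms sum to at most $\sum_{s\ge1}(C\kappa/d)^s=O(1/d)$.

Let $n/d^2<s\le\delta n$, and reveal the columns from left to right. Predict each entry by its more likely value given the earlier entries of its row, with ties going to $+1$. Given the earlier columns, the mistakes in the next column are independent, with probabilities $\pi_a\le1/2$. We may generate entry $a$ by tossing a fair coin with probability $2\pi_a$, and using the prediction otherwise.

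Let $\mu$ be the conditional probability that the column contains a mistake. Some coin is tossed with probability at least $\mu$. If the current hull is oblique, the column therefore falls outside it with probability at least $\mu/2$.

Assign a factor to each column. It is $0$ if the hull of the earlier columns is not oblique. Otherwise it is

- $1/2$ if the column falls outside that hull;
- $5/4$ if it falls inside and contains a mistake;
- $1$ if it falls inside and contains no mistake.

Each factor has conditional mean at most $1-\mu/4+\mu/4=1$, so the product has mean at most $1$. If $E_s$ holds and more than $j$ columns contain mistakes, the product is at least $(2/5)^s(5/4)^j$.

Next fix a set $J$ of $j\le n/2$ columns. A labeling whose mistakes all lie in $J$ is determined by its entries in $J$. By Proposition 1, each row is of this kind with probability at most $e^{-d/4}$. Markov's inequality and a union bound over $J$ give
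$$\Pr[E_s]\le(5/2)^s(4/5)^j+\binom nje^{-sd/4}.$$

Take $j=\lceil15s\beta\rceil$, which is at most $n/2$ for small $\delta$. The first term is at most $e^{-2s\beta}$. The second is at most $e^{16s\beta^2-sd/4}$. Since $\beta\le\ln(e\kappa d^2)$, it too is at most $e^{-2s\beta}$ for large $d$. This range of $s$ thus contributes at most
$$2\sum_{s\le n}\left(\frac s{e\kappa n}\right)^s=O(1/n).\qquad\blacksquare$$

### C. Long relations

The entries of one row are dependent, but those of one column are independent. We therefore apply Erdős's inequality down the columns.

**Lemma 3.** *Fix $\delta=\delta(\epsilon)\in(0,1)$. The probability that $M$ has both a column relation and a row relation of length greater than $\delta n$ is $O(d^{-1/2})$.*

*Proof.* Let $L=\lfloor\zeta d\rfloor$, where $\zeta>0$ is sufficiently small in terms of $\delta$ and $\kappa$. For each $i$, choose a vector $z^{(i)}$ of largest support among those orthogonal to all columns other than $i$. Make the choice depend only on those columns. Call $i$ *exceptional* if $z^{(i)}$ is nonzero at $L$ or more free entries of column $i$ and is nevertheless orthogonal to column $i$.

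Under the uniform rule, condition on the other columns. Under the RS rule, condition on all choices except the coins in column $i$. In both cases $z^{(i)}$ and the free positions of column $i$ are determined. The entries in these positions are independent fair signs, and the remaining entries are fixed. Thus $i$ is exceptional with probability at most $L^{-1/2}$. With probability at least $1-2/(\delta\sqrt L)$, fewer than $\delta n/2$ columns are exceptional.

Suppose this holds, and let $v$ and $z$ be long column and row relations. Put $Z=\operatorname{supp}z\setminus\{0\}$. If $i\in\operatorname{supp}v$, column $i$ is a combination of the others. Then $z^{(i)}$ is a row relation of largest support. Its support contains $Z$, since otherwise adding a generic multiple of $z$ would enlarge it.

Let $I$ be the set of nonexceptional indices in $\operatorname{supp}v$. Then $|I|\ge\delta n/2$, and $Z\times I$ contains fewer than $Ln$ free entries. Put $L'=\lceil2L/\delta\rceil$. At least $\delta n/2$ rows must have fewer than $L'$ free entries in $I$.

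For small $\zeta$ we have $L'\le|I|/2$, so Proposition 5 applies. By independence of the rows, such a set $I$ and such a set of rows exist with probability at most
$$2^n\,2^{\kappa n}\left(2e^{-\delta d/(16L')}\right)^{\delta n/2}.$$
This is at most $2^{-n}$ when $\zeta$ is small enough. $\blacksquare$

*Proof of Theorem 1.* By enlarging $C_\epsilon$, we may assume that $n$ is large. If $k\le\kappa n$, then (4) forces $d\ge(\ln n)/\kappa$. Lemmas 1–3 apply with a common $\delta$, and bound the failure probability by $O(d^{-1/2})=O((d+\ln n)^{-1/2})$.

Suppose instead that $k>\kappa n$. By Proposition 2, the number of draws needed to span $\mathbb R^n$ is stochastically dominated by a sum of independent geometric variables with success probabilities $q_1,\dots,q_n$. The mean of this sum is at most
$$\alpha^{-1}\ln n+6n\le(1-\epsilon/4)k,$$
and its variance is at most $4\alpha^{-2}+50n$. Since $\alpha k\ge\max\{d,\ln n\}$, Chebyshev's inequality bounds the failure probability by $O(1/(d+\ln n))$. $\blacksquare$

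### D. The width is optimal

No layer with $k<n-1$ can shatter $X$. The other term in (4) is needed even to keep the points distinct.

**Theorem 2.** *Fix $\epsilon\in(0,1)$, and let $\mathbf x_i=(i,i^2,\dots,i^d)$. If $n-1\le k\le(1-\epsilon)\frac nd\ln n$, then with probability tending to $1$ as $n\to\infty$, two sample points receive the same label from every hidden neuron.*

*Proof.* The hypothesis implies $d\le2\ln n$. Consider the $\lfloor n/2\rfloor$ pairs $\{2j-1,2j\}$.

The labelings are the sign vectors with at most $d$ sign changes. Under the uniform rule, the set of changes is uniform among the subsets of at most $d$ of the $n-1$ gaps. Under the RS rule, the neuron comes from a polynomial whose roots are exactly the anchors. A pair is then separated with probability $1/2$ if it contains an anchor, and never otherwise, independently across pairs given $S$.

Under either rule, one neuron separates each pair with the same probability $\rho\le d/(n-1)$. It separates two given pairs with probability at most $(d/(n-1))^2$. The number $Z$ of pairs that no neuron separates therefore satisfies
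$$\mathbb EZ=\lfloor n/2\rfloor(1-\rho)^k\ge n^{\epsilon-o(1)},\qquad\mathbb E[Z(Z-1)]\le(\mathbb EZ)^2e^{O(k\alpha^2)}.$$
Since $k\alpha^2=O((\ln n)^2/n)$, Chebyshev's inequality gives $\Pr[Z=0]\to0$. $\blacksquare$

### E. Sampling from the whole network

**Corollary 1.** *Consider a network with one hidden layer whose width satisfies (4). On any sample in general position, the layer-by-layer sampler of [1] produces each of the $2^n$ labelings with probability at least*
$$\left(1-\frac{C_\epsilon}{\sqrt{d+\ln n}}\right)2^{-n}.$$

*Proof.* When $\operatorname{rank}M=n$, the output neuron receives $n$ affinely independent points. RS works in their span, where it is the RS rule in dimension $n-1$. The coins at the $n-1$ anchors and the random orientation make all $n$ labels independent and fair. Apply Theorem 1. $\blacksquare$

For comparison, the lower bound supplied by [1, Theorem 6] for this network is smaller than $e^{-kd}$.

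**Remark 1.** Theorem 1 concerns rank, and we have not bounded the condition number of $M$. We also leave open whether $(1+\epsilon)\ln n$ in (4) can be replaced by $\ln n+\omega(1)$.

## References

[1] C. Wu and N. P. Santhanam, "Almost uniform sampling from neural networks," arXiv:1912.04994, 2019.

[2] M. A. Sartori and P. J. Antsaklis, "A simple method to derive bounds on the size and to train multilayer neural networks," *IEEE Trans. Neural Networks*, vol. 2, 1991.

[3] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, 1988.

[4] S. Dirksen, M. Genzel, L. Jacques, and A. Stollenwerk, "The separation capacity of random neural networks," *J. Mach. Learn. Res.*, vol. 23, 2022.

[5] L. Becchetti, M. Russo, and R. Skorupinski, "Dimension-free rank lifting from random hyperplane arrangements," arXiv:2609.39855, 2026.

[6] E. L. Bolager, I. Burak, C. Datar, Q. Sun, and F. Dietrich, "Sampling weights of deep neural networks," arXiv:2306.16830, 2023.

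[7] J. Komlós, "On the determinant of (0,1) matrices," *Studia Sci. Math. Hungar.*, vol. 2, 1967.

[8] K. Tikhomirov, "Singularity of random Bernoulli matrices," *Ann. of Math.*, vol. 191, 2020.

[9] A. Ferber, M. Kwan, and L. Sauermann, "Singularity of sparse random matrices: simple proofs," arXiv:2011.01291, 2020.

[10] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[11] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 2009.

[12] H. Edelsbrunner, R. Seidel, and M. Sharir, "On the zone theorem for hyperplane arrangements," *SIAM J. Comput.*, vol. 22, 1993.

[13] B. Chazelle and J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica*, vol. 10, 1990.

[14] J. Matoušek, "Cutting hyperplane arrangements," *Discrete Comput. Geom.*, vol. 6, 1991.

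[15] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.

[16] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[17] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[18] D. R. Karger and C. Stein, "A new approach to the minimum cut problem," *J. ACM*, vol. 43, 1996.

## Appendix: Very Short Row Relations

We prove the estimate used in Lemma 2. The idea is to locate each neuron approximately, so that different neurons remain undetermined on disjoint sets of points. A relation among the neurons then determines almost all of the missing labels.

**Proposition 6.** *If $d\ge6$ and $1\le s\le n/d^2$, then $\Pr[E_s]\le\big(C(s/n)^{3/2}\big)^s$.*

*Proof.* **Reduction to vertices.** Intersect the $P_i$ with a generic affine hyperplane of $\mathbb R^{d+1}$, identified with $\mathbb R^d$. The traces $H_i=\{h_i=0\}$ form a simple arrangement: any $d$ of them meet in one vertex, and no $d+1$ meet. Here $h_i$ is the restriction of $\mathbf x_i^T\mathbf w+b$. Say that $\tau\in\{\pm1\}^n$ *fits* a point $y$ if $\tau_ih_i(y)\ge0$ for all $i\in[n]$.

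Under the RS rule, one of $\pm\sigma$ fits the uniformly random vertex $\bigcap_{i\in S}H_i$.

Under the uniform rule, choose from each pair of opposite chambers one that meets our copy of $\mathbb R^d$. Add $d+1$ generic auxiliary hyperplanes bounding a simplex whose interior meets all the chosen chambers. Assign to each pair the lowest vertex, in a fixed generic direction, of the part of its chosen chamber inside the simplex.

In a simple arrangement, a vertex is the lowest point of exactly one cell. Distinct pairs therefore receive distinct vertices, and each vertex has probability at most $1/\Phi(n-1,d)\le1/\binom nd$. Since $d^2\le n$, the total number $\binom{n+d+1}d$ of vertices is at most $C\binom nd$.

Under either rule, then, each row fits, up to sign, a random vertex whose law is at most $C$ times the uniform law. Call a tuple of vertices $(y^1,\dots,y^s)$ *bad* if they are fitted by sign vectors $\tau^1,\dots,\tau^s$ whose matrix has columns with an oblique hull. Changing the sign of a row preserves obliqueness. It suffices to show that the fraction of bad tuples is at most $(C\ell^{-3})^s$, where $\ell=\sqrt{n/s}\ge d$.

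To draw a uniform vertex $y^a$, first choose a uniform set $S_a$ of $d-5$ hyperplanes. Then choose uniformly among the vertices of the five-dimensional flat $F_a$ in which they meet. There are at least $cn^5$ such vertices. We fix $S_1,\dots,S_s$ and count the bad tuples by encoding them in three steps.

**Step 1: locate the vertices.** Let $B_0$ consist of the auxiliary hyperplanes and all members of the $S_a$, so that $|B_0|\le2s\ell$. For $a=1,\dots,s$, suppose that $B_{a-1}$ has been defined and has at most $3s\ell$ members. Give its members weight $2\ell$, and all other hyperplanes weight $1$. The total weight is at most $6s\ell^2+2n=8n$.

The cutting lemma covers $F_a$ by $O((n/\ell)^5)$ pieces, each crossed by weight at most $\ell$. Fix such a cover as a function of $F_a$ and $B_{a-1}$, and record a piece $\Delta_a$ containing $y^a$. Let $T_a$ be the set of hyperplanes crossing $\Delta_a$, and put $B_a=B_{a-1}\cup T_a$. By the choice of weights, $|T_a|\le\ell$ and $T_a\cap B_{a-1}=\emptyset$. In particular $|B_a|\le2s\ell+a\ell\le3s\ell$.

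At most five hyperplanes outside $S_a$ contain $\Delta_a$. Record the corresponding entries of $\tau^a$. Every hyperplane that misses $\Delta_a$ has constant sign on it, so $\tau^a_i$ is now known for all $i\notin S_a\cup T_a$.

**Step 2: recover the labels on the sets $T_a$.** These sets are pairwise disjoint and avoid $B_0$. For $i\in T_a$, column $i$ is therefore known except for entry $a$. This leaves two candidates, which differ in one coordinate.

Process these columns in increasing order. If a candidate lies in the affine hull of the columns already processed, it must be the true column, since otherwise the hull of all columns would contain both candidates. If neither candidate lies in that hull, record one bit to identify the column. The hull then grows, so at most $s$ bits are recorded in all.

**Step 3: identify the vertices.** Each hyperplane through $y^a$ either contains $\Delta_a$ or belongs to $T_a$. Hence $y^a$ is a vertex of the polyhedron
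$$\{y\in\operatorname{aff}\Delta_a:\ \tau^a_ih_i(y)\ge0\text{ for all }i\in T_a\},$$
which is now known. By the upper bound theorem there are $O(\ell^2)$ choices for $y^a$, and we record which one occurs.

The record determines the tuple, and there are at most $\big(C(n/\ell)^5\ell^2\big)^s$ records. Dividing by $(cn^5)^s$ gives the required fraction $(C\ell^{-3})^s$. $\blacksquare$
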